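\documentclass[12pt,fleqn,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\inn}{\operatorname{int}}
\newcommand{\eop}{\hspace*{2mm}\rule{3mm}{3mm}\medskip}

\begin{document}

\begin{center}
{\LARGE\sc On the worst-case power of the maximal spacing test}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract.} Let $V_n$ be the volume of the largest homothetic copy of a convex body $A$ that fits into a bounded set $K\subset\RR^d$ of volume one and misses $n$ i.i.d.\ points. For uniform points, $nV_n=\log n+(d-1)\log\log n+O_\PP(1)$. Suppose that $A$ is a planar triangle or, in any dimension $d\ge2$, an orthant of a ball, and that $\partial K$ satisfies a mild condition. We prove that no sampling distribution lowers this value by more than a constant, even if the distribution is singular and depends on $n$. Hence the power of the test for uniformity based on $V_n$ is asymptotically bounded away from zero, uniformly over all alternatives. Some restriction on the shape is necessary: if $A=K=[0,1]^d$, the coefficient $d-1$ can be lowered to $-1$, and no further, and the worst-case power tends to zero.

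\medskip
\noindent{\it Keywords.} Maximal spacing; worst-case power; random covering; weak tiling; unique continuation

\noindent 2020 AMS classification: 62H15, 60D05, 62G20.
}

\section{Introduction and main results}

A consistent test detects each fixed alternative in the end, but for every sample size there may be alternatives that it almost never rejects. We show that, for the maximal spacing test of uniformity, the existence of such alternatives depends on the shape of the gaps that the test looks for.

Let $K\subset\RR^d$ be a bounded Borel set and $A\subset\RR^d$ a compact convex set, with $|K|=|A|=1$ and $|\partial K|=0$, where $|\cdot|$ is Lebesgue measure. Under $\PP_\mu$, let $X_1,X_2,\ldots$ be i.i.d.\ with distribution $\mu$ on $K$, and put
\[
V_n=\sup\bigl\{r^d:\ x+rA\subset K\setminus\{X_1,\ldots,X_n\}\text{ for some }x\bigr\}.
\]
Write $G(t)=\exp(-e^{-t})$. Extending work of Weiss \cite{Wei} and Deheuvels \cite{Deh}, Janson \cite{Jan} proved that, if $\mu$ is uniform, then
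\begin{equation}\label{janson}
\PP_\mu(V_n\le v_n(t))\to G(t),\qquad v_n(t)=\frac{\log n+(d-1)\log\log n+\beta+t}{n},
\end{equation}
with a constant $\beta=\beta(A)$. The maximal spacing test \cite{Wei,BCP} rejects uniformity if $V_n>c_{n,\alpha}:=v_n(t_\alpha)$, where $G(t_\alpha)=1-\alpha\in(0,1)$.

Henze \cite{Hen} proved by a coupling that this test is consistent against each fixed density that is at most $1-\varepsilon$ on some ball, where $\varepsilon>0$. Also for a fixed density, Aaron, Cholaquidis and Fraiman \cite{ACF} extended (\ref{janson}) to a weighted spacing under H\"older continuity and positivity, and Penrose \cite{Pen} obtained strong laws for the related coverage threshold. Less is known if $\mu$ may depend on $n$. Aldous \cite[Section 4]{Ald} asks, for a related growth model, how fast a space can be covered with the best sampling distribution, and whether the uniform distribution on a compact group is best. He notes that it is not best for covering a circle of integer length by unit arcs, where equally spaced atoms do better; see \cite[Example 4.1]{FLM} for a discrete version.

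Our purpose is to exhibit, in each dimension $d\ge2$, shapes for which the uniform distribution minimizes $nV_n$ up to an additive constant. Call $A$ {\em admissible} if $d\ge2$ and $A$ is an affine image of one of the following sets:
\begin{itemize}
\item[(T)] the triangle $\{z\in[0,\infty)^2: z_1+z_2\le\sqrt2\}$;
\item[(O)] a set $B\cap[0,\infty)^d$, where the convex body $B$ is symmetric in each coordinate hyperplane and has a real-analytic boundary of positive Gaussian curvature.
\end{itemize}
Examples of (O) are a quarter of a disc and an octant of a ball. About $K$ we assume
\begin{equation}\label{bdry}
|\{x:\dist(x,\partial K)\le s\}|=o\bigl(1/\log(1/s)\bigr)\quad\text{as }s\to0.
\end{equation}
This holds whenever $\partial K$ has upper box dimension less than $d$, and so for each convex $K$.

For $v=r^d$, let $K_r=\{x:x+rA\subset\inn K\}$. A copy of $A$ that lies in an open set can be enlarged within that set, and therefore
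\begin{equation}\label{cover}
V_n\le v\quad\Longleftrightarrow\quad K_r\subset\bigcup_{j=1}^n(X_j-rA).
\end{equation}
We measure the departure of $\mu$ from uniformity by the mean deficit
\[
\delta_n(\mu,v)=n\int_{K_r}\bigl(v-\mu(x+rA)\bigr)^+\dd x\ \ge0 .
\]

\begin{thm}\label{main}
Let $A$ be admissible, and let $K$ satisfy {\rm(\ref{bdry})}. There is a constant $b$, depending only on $A$, such that for each $t\in\RR$
\[
\PP_\mu(V_n\le v_n(t))\le(1+o(1))\,G\Bigl(t+b-\tfrac12\delta_n(\mu,v_n(t))\Bigr)
\]
as $n\to\infty$, uniformly over all Borel probability measures $\mu$ on $K$.
\end{thm}

Thus $nV_n\ge\log n+(d-1)\log\log n-O_\PP(1)$ along every sequence of distributions, and by (\ref{janson}) neither term can be improved. For the test, this has the following consequences.

\begin{cor}\label{power}
Let $A$ be admissible, and let $K$ satisfy {\rm(\ref{bdry})}. Then
\[
\liminf_{n\to\infty}\ \inf_\mu\PP_\mu(V_n>c_{n,\alpha})\ge1-(1-\alpha)^{\exp(-b)}>0 .
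\]
Moreover, $\PP_{\mu_n}(V_n>c_{n,\alpha})\to1$ whenever $\delta_n(\mu_n,c_{n,\alpha})\to\infty$. This includes every fixed non-uniform distribution.
\end{cor}

For general shapes the best possible bound is smaller by $d\log\log n$. Part b) below is the multivariate form of the example in \cite{Ald,FLM}.

\begin{thm}\label{cube}
Let $d\ge1$ and $t\in\RR$.

\noindent{\rm a)} For every $A$ there is a constant $b'$ such that, under {\rm(\ref{bdry})},
\[
\limsup_{n\to\infty}\ \sup_\mu\PP_\mu(nV_n\le\log n-\log\log n+t)\le G(t+b').
\]
{\rm b)} If $A=K=[0,1]^d$, there are absolutely continuous $\mu_n$ with
\[
\limsup_{n\to\infty}\PP_{\mu_n}(nV_n>\log n-\log\log n+t)\le e^{-t}.
\]
Since $t$ is arbitrary, $\inf_\mu\PP_\mu(V_n>c_{n,\alpha})\to0$ in this case.
\end{thm}

The two theorems differ for the following reason. Jensen's inequality bounds the expected uncovered volume in (\ref{cover}) from below, whatever $\mu$ is. Under uniformity this volume is split into pieces with diameter of order $r/\log n$, which produces the additional $d\log\log n$. An irregular $\mu$ may merge these pieces into fewer and larger ones. To exclude this, we show that a measure giving nearly the same mass to most translates of an admissible $A$ must charge thin layers along the faces of most translates.

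Positive measures that give exactly the same mass to almost all translates occur in the theory of weak tilings \cite{LM,KLM}, where they are studied through zero-free regions of the Fourier transform of $\one_A$. For (O), we combine this idea with a vanishing theorem of Boman \cite{Bom}. The use of analytic wave front sets to locate a support follows Boman and Quinto \cite{BQ}.

\section{Proof of Theorem \ref{main}}

We may translate $A$ and apply a volume-preserving linear map to $A$, $K$ and $\mu$. So let $A$ itself be of the form (T) or (O). The letters $c,C$ denote positive constants that depend only on $A$, unless stated otherwise. Put
\[
Q=[0,1]^d,\qquad w(x)=(1+\|x\|)^{-d-1},\qquad A_i(\rho)=\{z\in A:z_i<\rho\}.
\]
For a locally finite measure $\nu\ge0$ on $\RR^d$, let
\[
\err(\nu)=\int|\nu(x+A)-1|\,w(x)\dd x .
\]
Admissibility enters through the following estimate.

\begin{prop}\label{layer}
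There is a $\gamma=\gamma(A)\in(0,1/2]$ such that, if $\varepsilon>0$, $\err(\nu)\le\varepsilon$, $a,\rho\in(0,1]$ and $1\le i\le d$, then
\[
|\{x\in Q:\nu(x+A_i(\rho))\le a\rho\}|\le C\Bigl(a^\gamma+\frac{\rho+\varepsilon/\rho+\varepsilon^\gamma}{a}\Bigr).
\]
\end{prop}

Its proof needs some notation and three lemmas. Let $\Gamma=(0,\infty)^d$. The boundary of $A$ consists of the flat faces $A\cap\{z_i=0\}$ and of $\Sigma=\partial A\cap\Gamma$. Write $\sigma$ for surface measure and $\nn$ for the outer unit normal on $\Sigma$. In case (O), symmetry and strict convexity show that the $i$th coordinate of the normal at $z\in\partial B$ has the sign of $z_i$. Hence $\nn$ maps $\Sigma$ bijectively onto the unit vectors of $\Gamma$.

We use the notation
\[
\widehat k(\xi)=\int e^{-\ii\xi\cdot z}k(z)\dd z,\qquad (\nu\star k)(x)=\int k(z-x)\,\nu(\mathrm dz).
\]
Fix a smooth probability density $\eta$ with compact support that is positive on $\{\|x\|\le2\}$, and let $\eta_s(x)=s^{-d}\eta(x/s)$. If $\err(\nu)\le1$, Fubini's theorem gives
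\begin{equation}\label{basic}
\int w\dd\nu\le C,\qquad \int_Q|\nu\star k|\dd x\le C\|k\|_1,
\end{equation}
the latter for $k$ supported in a fixed ball. If $|\tau|\le\theta w$ for a constant $\theta$, then, for $x$ in a fixed ball,
\begin{equation}\label{tau}
\nu\star(\tau*\one_A)(x)=\int\tau(y)\,\nu(x+y+A)\dd y=\int\tau+O(\theta\,\err(\nu)).
\end{equation}

\begin{lem}\label{fourier}
In case {\rm(O)}, let $S$ be a compact set of unit vectors in $\Gamma$. There is a $c_S>0$ such that $|\widehat\one_A(\pm s\omega)|\ge c_Ss^{-(d+1)/2}$ for all sufficiently large $s$ and all $\omega\in S$.
\end{lem}

\noindent{\sc Proof.} All estimates below are uniform in $\omega\in S$. For a set $I$ of $k\ge1$ coordinates, let $A_I$ and $\Sigma_I$ be the intersections of $A$ and $\overline\Sigma$ with the coordinate subspace $\RR^I$. On the $(k-1)$-dimensional surface $\Sigma_I$, the phase $\phi(z)=\omega\cdot z$ has exactly one critical point. This point lies in the relative interior and is nondegenerate.

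We claim that $\int_{\Sigma_I}fe^{-\ii s\phi}=O(s^{-(k-1)/2})$ for each amplitude $f$ that is smooth in $(z,\omega)$. This is trivial for $k=1$. Let $k\ge2$, and suppose first that $f$ vanishes near the critical point. With $Y=f\nabla\phi/\|\nabla\phi\|^2$, computed on $\Sigma_I$, we have
\[
fe^{-\ii s\phi}=\frac{\ii}{s}\Bigl(\operatorname{div}(Ye^{-\ii s\phi})-e^{-\ii s\phi}\operatorname{div}Y\Bigr).
\]
The first term gives integrals over the sets $\Sigma_{I\setminus\{i\}}$, and by induction it contributes $O(s^{-k/2})$. The second has the original form with an additional factor $1/s$. After $k$ such steps we see that the integral is $O(s^{-k/2})$. Stationary phase near the critical point now proves the claim. It also shows that the order $s^{-(k-1)/2}$ is exact if $f$ does not vanish at that point.

Let $\omega_I$ be the projection of $\omega$ onto $\RR^I$. By the divergence theorem,
\[
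\int_{A_I}e^{-\ii s\phi}=\frac{\ii}{s\|\omega_I\|^2}\Bigl(\int_{\Sigma_I}(\omega\cdot\nn)e^{-\ii s\phi}-\sum_{i\in I}\omega_i\int_{A_{I\setminus\{i\}}}e^{-\ii s\phi}\Bigr),
\]
where an integral over $A_\emptyset$ equals $1$. By induction, the left-hand side is $O(s^{-(k+1)/2})$. For $k=d\ge2$, the first term in parentheses has exact order $s^{-(d-1)/2}$, while the sum is $O(s^{-d/2})$. Finally, $|\widehat\one_A|$ is even. \eop

\begin{lem}\label{unique}
In case {\rm(O)}, no measure $\nu$ with $\err(\nu)=0$ satisfies
\begin{equation}\label{flat}
\nu(\{z:\dist(z,S)\le s\})=O(s^N)\quad\text{as }s\to0
\end{equation}
for every compact $S\subset\Sigma$ and every $N$.
\end{lem}

\noindent{\sc Proof.} We use three known facts about the analytic wave front set $WF_a(u)$ of a distribution $u$.
\begin{itemize}
\item[(F1)] If $u$ is tempered and $(z,\xi)\in WF_a(u)$, then $\xi=\lim t_j\xi_j$ with $\xi_j\in\supp\widehat u$ and $0<t_j\to0$ \cite[Lemma 8.4.17]{Hor}.
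\item[(F2)] Suppose that $WF_a(u)$ misses the conormal bundle of a real-analytic submanifold, and that $u$ and all its derivatives restrict to zero on this submanifold. Then $u$ vanishes in a neighbourhood of it (\cite{Bom}; see also \cite[Section 1]{Bom2}).
\item[(F3)] Let $u$ be defined on an open set, and let $f$ be real-valued and real-analytic there. If $f$ attains its maximum over $\supp u$ at $z$ and $\nabla f(z)\ne0$, then $(z,\nabla f(z))\in WF_a(u)$ \cite[Theorem 8.5.6]{Hor}.
\end{itemize}
Suppose that $\err(\nu)=0$ and that (\ref{flat}) holds. By (\ref{basic}), $\nu$ is tempered. Since $\nu\star\one_A=1$ a.e., the support of $\widehat\nu$ lies in $\{0\}\cup\{\widehat\one_A=0\}$. Lemma \ref{fourier} and (F1) yield
\begin{equation}\label{wf}
WF_a(\nu)\cap\bigl(\RR^d\times(\Gamma\cup-\Gamma)\bigr)=\emptyset .
\end{equation}

Write $\Sigma$ as an analytic graph $z_d=h(z')$, and use the coordinates $z'$ and $y=z_d-h(z')$. The gradient of $y$ lies in $\Gamma$. By (\ref{wf}), for each test function $\zeta$ on the domain of $h$, the image of $\zeta(z')\nu(\mathrm dz)$ under $y$ has a smooth density $q_\zeta$. Furthermore, $q_\zeta^{(l)}(0)$ is the value at $\zeta$ of the restriction of $\partial_y^l\nu$ to $\Sigma$ (see \cite[Section 8.2]{Hor}). If $\zeta\ge0$, then $q_\zeta\ge0$, and (\ref{flat}) gives $\int_{-s}^sq_\zeta=O(s^N)$ for all $N$. So $q_\zeta$ vanishes to infinite order at $0$. By linearity this holds for all $\zeta$, and hence all derivatives of $\nu$ restrict to zero on $\Sigma$. By (F2), $\supp\nu$ misses $\Sigma$.

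If $\supp\nu$ met $\inn A$, the function $f(z)=z_1\cdots z_d$ would have a positive maximum on $A\cap\supp\nu$. A maximizer lies neither on a flat face nor on $\Sigma$, so it lies in $\inn A$. There $\nabla f\in\Gamma$, and (F3) contradicts (\ref{wf}). Thus $\nu(A\cap\Gamma)=0$.

It remains to consider the flat faces. Let $e_i$ be the $i$th unit vector, let $\zeta\ge0$ be continuous with compact support on $e_i^\perp$, with $\zeta(0)>0$, and put
\[
\Psi(z)=\int_{e_i^\perp}\one_A(z-x)\zeta(x)\dd x .
\]
This function is bounded and compactly supported, vanishes for $z_i<0$, and is positive on $A\cap\{z_i=0\}$. It is continuous on $\{z_i\ge0\}$, because the sections of $A$ vary continuously and shrink to a point, and $d\ge2$. For almost every $y$ we have $\int\Psi(z-ye_i)\,\nu(\mathrm dz)=\int\zeta$. Letting $y\to0$ from both sides gives $\int_{\{z_i=0\}}\Psi\dd\nu=0$.

Consequently $\nu(A)=0$. As $A$ is compact, $\nu(x+A)\to0$ for $x\to0$, which contradicts $\err(\nu)=0$. \eop

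The next lemma shows that $\nu$ has some mass near most translates of $\Sigma$, at a resolution that is a small power of $\err(\nu)$.

\begin{lem}\label{coarse}
There are $\varepsilon_0,\gamma_0\in(0,1]$, $M\ge2$ and functions $\varphi_1,\ldots,\varphi_m:\Sigma\to[0,1]$, all depending only on $A$, with the following property. If $0<\varepsilon\le\varepsilon_0$ and $\err(\nu)\le\varepsilon$, there are continuous functions $H_1,\ldots,H_m$ on $Q$ such that
\begin{gather}
|\{x\in Q:\max_j|H_j(x)|\le a\}|\le Ca^{\gamma_0},\label{sublevel}\\
|\nu\star(\varphi_j\sigma*\eta_s)(x+y)-H_j(x)|\le C(\|y\|+s+\varepsilon^{\gamma_0}s^{-M})\label{approx}
\end{gather}
for $a>0$, $x\in Q$, $\|y\|\le2$ and $0<s\le1$. In case {\rm(O)} the $\varphi_j$ are smooth with compact support in $\Sigma$. In case {\rm(T)}, $m=1$ and $\varphi_1\equiv1$.
\end{lem}

\noindent{\sc Proof.} {\em Case} (O). Choose a sequence $\varphi_j\in C_c^\infty(\Sigma)$ with values in $[0,1]$ such that each compact subset of $\Sigma$ has a neighbourhood in $\Sigma$ on which some $\varphi_j$ equals $1$. By Lemma \ref{fourier}, there are smooth even real functions $\chi_j$ with the following properties. Each $\chi_j$ vanishes near $0$. For large $\|\xi\|$ it is homogeneous of degree $0$ and equals $1$ in a conic neighbourhood of $\pm\nn(\supp\varphi_j)$. On its support, $|\widehat\one_A(\xi)|\ge c_j\|\xi\|^{-(d+1)/2}$. Define $k_j$ and $\tau_{j,s}$ by
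\[
\widehat k_j=(1-\chi_j)\widehat{\varphi_j\sigma},\qquad
\widehat\tau_{j,s}=\chi_j\,\widehat{\varphi_j\sigma}\,\widehat\eta_s/\widehat\one_A ,
\]
so that
\begin{equation}\label{split}
\varphi_j\sigma*\eta_s=k_j*\eta_s+\tau_{j,s}*\one_A .
\end{equation}
By nonstationary phase, $k_j$ is a Schwartz function. Each derivative of $\widehat\one_A$ and of $\widehat{\varphi_j\sigma}$ is bounded. Hence the derivatives of $\widehat\tau_{j,s}$ of order at most $d+1$ have $L^1$-norm at most $C_js^{-M}$, with $M=M(d)$. It follows that $|\tau_{j,s}|\le C_js^{-M}w$. Also $\int\tau_{j,s}=0$.

Put $H_j=\nu\star k_j$. By (\ref{basic}), each derivative of $H_j$ is bounded on bounded sets, uniformly over $\err(\nu)\le1$. Now (\ref{tau}) and (\ref{split}) give (\ref{approx}) for any $\gamma_0\le1$, with a constant depending on $j$.

We claim that there is an $m$ such that $\err(\nu)\le1/m$ implies
\begin{equation}\label{type}
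\max_{j\le m}\ \max_{0\le l\le m}\|D^lH_j(x)\|\ge1/m,\qquad x\in Q.
\end{equation}
Otherwise, after translations by points of $Q$, we obtain measures $\nu_m$ with $\err(\nu_m)\le C/m$ for which (\ref{type}) fails at $x=0$. The integrals $\int w\dd\nu_m$ are bounded. So a subsequence converges vaguely to a measure $\nu$, and integrals of Schwartz functions converge along it. Testing $\nu_m\star\one_A$ against continuous functions with compact support shows that $\err(\nu)=0$. For this $\nu$, every $H_j$ vanishes to infinite order at $0$. By (\ref{tau}) and (\ref{split}),
\[
\int(\varphi_j\sigma*\eta_s)\dd\nu=\int H_j\eta_s\dd x=O(s^N)\quad\text{for all }j,N.
\]
If $\varphi_j=1$ near a compact set $S\subset\Sigma$, then $\varphi_j\sigma*\eta_s\ge1$ within distance $s$ of $S$ for small $s$. Thus (\ref{flat}) holds, contrary to Lemma \ref{unique}. This proves the claim.

Fix this $m$, and let $\varepsilon_0=\gamma_0=1/m$. The derivatives of $H_1,\ldots,H_m$ up to order $m+1$ are uniformly bounded near $Q$. By (\ref{type}) and polarization, $Q$ is therefore covered by at most $C$ balls, on each of which $|\partial_\omega^lH_j|\ge c$ for some $j,l\le m$ and some unit vector $\omega$. If $l=0$, the ball misses $\{|H_j|\le a\}$ for $a<c$. If $l\ge1$, we use the standard fact that $|f^{(l)}|\ge c$ on an interval forces $\{|f|\le a\}$ to have measure at most $Ca^{1/l}$ there. (A set of measure $u$ contains $l+1$ points at mutual distances at least $u/(2l)$; take their divided difference.) Applying this on the lines parallel to $\omega$ gives (\ref{sublevel}).

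\medskip
{\em Case} (T). Let $p,q\ge0$ be the two gaps between the numbers $0,\sqrt2\xi_1,\sqrt2\xi_2$, arranged in increasing order. Integration over the triangle gives
\[
|\widehat\one_A(\xi)|=\frac2{p+q}\Bigl|\int_0^1(e^{\ii py}-e^{-\ii qy})\dd y\Bigr|
\ge\frac2{p+q}\Bigl(\frac{1-\cos p}p+\frac{1-\cos q}q\Bigr),
\]
where the inequality comes from the imaginary part. The right-hand side is at least $c\,\dist(\xi,\sqrt2\pi\ZZ^2)^2/\|\xi\|^2$. Near a nonzero point of this lattice with $\xi_1=\xi_2$, one of $p,q$ is close to $0$ and the other is close to a positive multiple of $2\pi$. So the integral has modulus at least $1/2$ in a disc of fixed radius about such a point. Since also $\widehat\one_A(0)=1$, we obtain
\[
|\widehat\one_A(\xi)|\ge c\,\frac{\dist(\xi,Z)^2}{(1+\|\xi\|)^2},\qquad
Z=\{\xi\in\sqrt2\pi\ZZ^2:\xi_1\ne\xi_2\}.
\]
Moreover, $\widehat\sigma$ vanishes on $Z$, and $\widehat\sigma(0)=2$.

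Let $\chi_0$ be smooth, even, supported in the unit disc and equal to $1$ near $0$. For $L\ge1$, put $\chi(\xi)=\sum_{\xi'\in Z}\chi_0(L(\xi-\xi'))$ and
\[
\widehat k=\chi\widehat\sigma\widehat\eta_s,\qquad
\widehat\tau=(1-\chi)\widehat\sigma\widehat\eta_s/\widehat\one_A .
\]
Then $\sigma*\eta_s=k+\tau*\one_A$ and $\int\tau=2$. As before, $|\tau|\le C(L/s)^Mw$ for some $M\ge2$.

The summand of $\widehat k$ that belongs to $\xi'$ is supported in a disc of radius $1/L$. Because $\widehat\sigma(\xi')=0$, its derivatives of order $l\le3$ are bounded by $CL^{l-1}(1+s\|\xi'\|)^{-3}$. Fourier inversion and summation yield $|k(z)|\le Cs^{-2}L^{-3}w(z/L)$. Since $w(x/L)\le L^3w(x)$,
\[
\int w(z/L)\,\nu(\mathrm dz)\le C\int\nu(x+A)\,w(x/L)\dd x\le C(L^2+L^3\varepsilon).
\]
Together with (\ref{tau}), this shows that, on a fixed ball,
\[
|\nu\star(\sigma*\eta_s)-2|\le Cs^{-2}(L^{-1}+\varepsilon)+C(L/s)^M\varepsilon .
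\]
The lemma follows with $\varepsilon_0=1$, $\gamma_0=1/(M+1)$, $L=\varepsilon^{-\gamma_0}$ and $H_1\equiv2$. \eop

\noindent{\sc Proof} of Proposition \ref{layer}. We may assume $\varepsilon\le\varepsilon_0$, since otherwise the bound is trivial. When $A$ is shifted in direction $e_i$, the mass that leaves through the $i$th flat face must nearly equal the mass that enters through $\Sigma$. We use this balance, and we average along the flat face in order to pass from the resolution $\rho$ to that of Lemma \ref{coarse}.

Fix an index $l\ne i$ and numbers $\ell,s\in(0,1]$. Let $\kappa_1$ and $\kappa_2$ be the uniform distributions on the segments $[0,\rho e_i]$ and $[0,\ell e_l]$, and let $\sigma_i$ be surface measure on $A\cap\{z_i=0\}$. Each line parallel to $e_i$ that meets $\inn A$ enters through this face and leaves through $\Sigma$. Hence, as densities,
\[
\sigma_i*\kappa_1-(\nn_i\sigma)*\kappa_1=\rho^{-1}(\one_A-\one_{A+\rho e_i}).
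\]
By convexity, $\|\rho^{-1}\one_{A_i(\rho)}-\sigma_i*\kappa_1\|_1\le C\rho$. Since $e_l$ is parallel to the face, $\sigma_i-\sigma_i*\kappa_2$ has total variation at most $C\ell$. With $F(x)=\nu(x+A_i(\rho))/\rho$, these facts and (\ref{basic}) give
\begin{equation}\label{balance}
\int_Q\bigl|F-\nu\star(\nn_i\sigma*\kappa_1*\kappa_2)\bigr|\dd x\le C(\rho+\ell+\varepsilon/\rho).
\end{equation}

We have $\nn_i\ge c\varphi_j$ on $\Sigma$ for each $j\le m$. Write $\Sigma$ as a graph $z_l=h(z')$ over the remaining coordinates. Then $\varphi_j\sigma*\kappa_2$ has the density
\[
f_j(z)=\ell^{-1}(\varphi_j/\nn_l)(z')\,\one\{0\le z_l-h(z')\le\ell\}.
\]
In both cases (O) and (T), the distributional gradient of $f_j$ has total variation at most $C/\ell$. Thus $\|f_j-f_j*\eta_s\|_1\le Cs/\ell$. The number $\nu\star(f_j*\eta_s*\kappa_1)(x)$ is nonnegative, and it is an average of $\nu\star(\varphi_j\sigma*\eta_s)(x+y)$ over vectors with $\|y\|\le\rho+\ell$. By (\ref{approx}), it is at least
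\[
|H_j(x)|-C(\rho+\ell+s+\varepsilon^{\gamma_0}s^{-M}).
\]
Combining this with (\ref{basic}) and (\ref{balance}), we get $F\ge c\max_j|H_j|-E$ a.e.\ on $Q$, where $E\ge0$ and
\[
\int_QE\dd x\le C(\rho+\varepsilon/\rho+\ell+s/\ell+\varepsilon^{\gamma_0}s^{-M}).
\]
Take $\gamma=\gamma_0/(2M+1)$, $\ell=\varepsilon^\gamma$ and $s=\ell^2$. The last three terms then equal $\varepsilon^\gamma$. If $F\le a$, then $E\ge a$ or $\max_j|H_j|\le2a/c$. Markov's inequality and (\ref{sublevel}) complete the proof. \eop

We now turn Proposition \ref{layer} into a lower bound for the probability of a gap.

\begin{prop}\label{local}
Consider a Poisson process on $\RR^d$ with finite intensity measure $\Lambda$, which may have atoms. For $\lambda\ge1$, put $\psi(x)=\Lambda(x+A)-\lambda$ and $D=1+\int|\psi|w\dd x$. There is a measurable $R:Q\to[1,\infty)$ with $\int_Q\log R\dd x\le C(1+\log D)$ such that
\[
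\PP(x+A\text{ contains no point for some }x\in Q)\ge c\lambda^de^{-\lambda}\Bigl(\int_Qe^{-\psi/2}R^{-2d}\dd x\Bigr)^2 .
\]
\end{prop}

\noindent{\sc Proof.} Call a power of two $T\in[1,\sqrt\lambda]$ {\em bad} for $x\in Q$ if $\Lambda(x+A_i(T/\lambda))\le\sqrt T$ for some $i$. Apply Proposition \ref{layer} with
\[
\nu=\Lambda/\lambda,\qquad\varepsilon=D/\lambda,\qquad\rho=T/\lambda,\qquad a=T^{-\gamma}.
\]
Here $\sqrt T\le aT$, and each of $\rho$, $\varepsilon/\rho$, $\varepsilon^\gamma$ is at most $DT^{-2\gamma}$. So $T$ is bad on a set of measure at most $CDT^{-\gamma^2}$. Let $R(x)$ be the largest bad $T$, or $1$ if there is none. Then
\[
\int_Q\log R\dd x\le\sum_{l\ge1}\min\bigl(1,CD2^{-l\gamma^2}\bigr)\le C(1+\log D).
\]

For $x,y\in Q$, let $u=\lambda\|x-y\|_\infty$, and let $\Delta(x,y)$ be the $\Lambda$-measure of the symmetric difference of $x+A$ and $y+A$. Suppose that $u\ge4\max(R(x),R(y))^2$, and let $T$ be the largest power of two not exceeding $\sqrt u$. Then $\max(R(x),R(y))<T\le\sqrt\lambda$, so $T$ is bad for neither point. After interchanging $x$ and $y$ if necessary, $y_i-x_i=u/\lambda\ge T/\lambda$ for some $i$. The layer $x+A_i(T/\lambda)$ is then disjoint from $y+A$, whence $\Delta(x,y)\ge\sqrt T\ge u^{1/4}/\sqrt2$. For all $x,y\in Q$ we therefore have
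\begin{equation}\label{pair}
e^{-\Delta(x,y)/2}\le\one\{u<4R(x)^2\}+\one\{u<4R(y)^2\}+e^{-u^{1/4}/3}.
\end{equation}

Consider the weighted vacancy
\[
W=\int_Q\one\{x+A\text{ contains no point}\}\,e^{\Lambda(x+A)/2}R(x)^{-2d}\dd x .
\]
Its mean is $e^{-\lambda/2}\int_Qe^{-\psi/2}R^{-2d}\dd x$. The union of $x+A$ and $y+A$ has $\Lambda$-measure $\frac12(\Lambda(x+A)+\Lambda(y+A)+\Delta(x,y))$. Hence, by (\ref{pair}),
\[
\BE W^2=\int_Q\int_Qe^{-\Delta(x,y)/2}R(x)^{-2d}R(y)^{-2d}\dd x\dd y\le C\lambda^{-d}.
\]
The assertion follows from $\PP(W>0)\ge(\BE W)^2/\BE W^2$. \eop

\noindent{\sc Proof} of Theorem \ref{main}. Fix $t$, and let $n$ be large. All $o$-terms below are uniform in $\mu$. Put
\[
v=r^d=v_n(t),\qquad\delta=\delta_n(\mu,v),\qquad n'=n+n^{2/3},\qquad\lambda=n'v=nv+o(1).
\]
Let $N$ be Poisson with mean $n'$ and independent of the $X_j$. The points $X_j/r$, $j\le N$, form a Poisson process with intensity $\Lambda(\cdot)=n'\mu(r\,\cdot)$. Write $\psi(x)=\Lambda(x+A)-\lambda$ and $\Omega=r^{-1}K_r$. Since $\delta\le nv$,
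\begin{equation}\label{mass}
v\int\Lambda(x+A)\dd x=\lambda,\qquad v\int_\Omega\psi^-\dd x=\frac{n'}n\,\delta=\delta+o(1).
\end{equation}

Let $J$ be the set of $j\in\ZZ^d$ for which the ball of radius $\lambda^2$ about $j$ lies in $\Omega$, and let $U=\bigcup_{j\in J}(j+Q)\subset\Omega$. The set $rU$ contains each point of $K$ at distance more than $Cr\lambda^2$ from $\partial K$. By (\ref{bdry}),
\[
1-o(1/\lambda)\le v|U|\le v|\Omega|\le1 .
\]
Denote averages over $U$ by $\langle\cdot\rangle$. From (\ref{mass}) and $\psi^-\le\lambda$ we obtain
\begin{equation}\label{means}
\langle\psi\rangle\le o(1),\qquad\langle\psi^-\rangle\ge\delta-o(1).
\end{equation}

Apply Proposition \ref{local} to each cube $j+Q$, $j\in J$, with
\[
D_j=1+\int|\psi(x)|w(x-j)\dd x .
\]
This defines a function $R$ a.e.\ on $U$. To bound the $D_j$, let $\psi_0=\psi+\lambda\one_{\RR^d\setminus\Omega}$. Then $\psi_0^-=\psi^-\one_\Omega$ and $v\int\psi_0=\lambda(1-v|\Omega|)=o(1)$, so that $v\int|\psi_0|=2\delta+o(1)$. As $\lambda\int_{\|x\|\ge\lambda^2}w\dd x\to0$, we have
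\[
D_j\le2+\int|\psi_0(x)|w(x-j)\dd x,\qquad j\in J .
\]
Since $\sum_jw(x-j)\le C$, the average of the $D_j$ is at most $C(1+\delta)$. Concavity of the logarithm gives
\begin{equation}\label{logR}
\langle\log R\rangle\le C(1+\log(1+\delta)).
\end{equation}

Put $Y=-\psi/2-2d\log R$. By (\ref{means}) and (\ref{logR}),
\[
\langle Y\rangle\ge-C(1+\log(1+\delta)),\qquad
\langle Y^+\rangle\ge\delta/2-C(1+\log(1+\delta)).
\]
Now $e^Y\ge e^{Y^+}-1$, and Jensen's inequality yields
\[
\langle e^Y\rangle\ge\max\bigl(e^{\langle Y\rangle},\,e^{\langle Y^+\rangle}-1\bigr)\ge ce^{\delta/4}.
\]
Here the first entry of the maximum is used for bounded $\delta$ and the second for large $\delta$.

Let $p_j$ be the probability of the event that, for some $x\in j+Q$, the set $x+A$ contains no point of the process. By Proposition \ref{local} and the Cauchy--Schwarz inequality,
\[
\sum_{j\in J}p_j\ge c\lambda^de^{-\lambda}|U|\,\langle e^Y\rangle^2\ge ce^{-t+\delta/2},
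\]
because $\lambda^de^{-\lambda}/v\to e^{-\beta-t}$. Fix an integer $q$ larger than the diameter of $Q+A$. For $j$ in one residue class modulo $q\ZZ^d$, the sets $j+Q+A$ are disjoint, and the corresponding events are independent. Some class carries at least the fraction $q^{-d}$ of the above sum. If $V_n\le v$ and $N\ge n$, then by (\ref{cover}) none of the events occurs. Therefore
\[
\PP_\mu(V_n\le v)\,\PP(N\ge n)\le\exp\Bigl(-q^{-d}\sum_{j\in J}p_j\Bigr)\le G(t+b-\delta/2)
\]
with $b=b(A)$. Chebyshev's inequality gives $\PP(N\ge n)\to1$. \eop

\section{Proofs of Corollary \ref{power} and Theorem \ref{cube}}

\noindent{\sc Proof} of Corollary \ref{power}. The first two assertions follow from Theorem \ref{main} with $t=t_\alpha$, since $G(t_\alpha+b)=(1-\alpha)^{\exp(-b)}$. Let $\mu$ be fixed and non-uniform, and let $f$ be the density of its absolutely continuous part. By the differentiation theorem for measures, $\mu(x+rA)/r^d\to f(x)$ for almost every $x$. Fatou's lemma gives
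\[
\liminf_{n\to\infty}\frac{\delta_n(\mu,c_{n,\alpha})}{\log n}\ge\int_K(1-f)^+\dd x .
\]
The integral is positive, since $f\ge1$ a.e.\ on $K$ would force $\mu$ to be uniform. \eop

\noindent{\sc Proof} of Theorem \ref{cube}. Let $v=(\log n-\log\log n+t)/n$, so that $e^{-nv}/v\to e^{-t}$.

a) Repeat the proof of Theorem \ref{main} with this $v$ and with $R\equiv1$. For any $A$, the formula for $\BE W^2$ gives $\BE W^2\le1$, and (\ref{means}) does not use admissibility. Hence
\[
\sum_{j\in J}p_j\ge e^{-\lambda}|U|\,\langle e^{-\psi/2}\rangle^2\ge e^{-t}-o(1),
\]
and the assertion follows with $b'=d\log q$.

b) Let $k=\lceil v^{-1/d}\rceil$. Take $\mu_n$ uniform on the union of the $k^d$ cubes of side $n^{-2}$ centred at the points of $(k+1)^{-1}\{1,\ldots,k\}^d$. For large $n$ we have $1/k\ge1/(k+1)+2n^{-2}$, so each translate of $k^{-1}A$ inside $K$ contains one of these small cubes. If all of them contain a sample point, then $V_n\le k^{-d}\le v$. Since $k^dv=1+O(v^{1/d})$,
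\[
\PP_{\mu_n}(V_n>v)\le k^d\exp(-n/k^d)\to e^{-t},
\]
as claimed. \eop

\section{Concluding remarks}

\begin{enumerate}
\item[1)] In Corollary \ref{power}, no fixed lower bound on the deficit suffices for consistency. Given $M>0$, let $\mu_n$ be the mixture of the uniform distribution and a point mass with weight $M/\log n$. Then $\delta_n(\mu_n,c_{n,\alpha})\to M$. The number of uniform points is $n-Mn/\log n+O_\PP(\sqrt n)$, and the atom can only decrease $V_n$. Conditioning on this number and using (\ref{janson}), we see that the upper limit of the power is at most $1-(1-\alpha)^{\exp(M)}<1$.

\item[2)] Condition (\ref{bdry}) cannot be replaced by $|\partial K|=0$, although the latter suffices in \cite{Jan} and \cite{Hen}. Let $K$ be a union of disjoint closed cubes that accumulate at a single point and have volumes proportional to $j^{-1}(\log j)^{-3/2}$, $j\ge2$. Put $v=r^d=c_{n,\alpha}$. The cubes of volume less than $v$ contain no translate of $rA$, and their total volume $\theta_n$ satisfies $\theta_n\log n\to\infty$. Let $\mu_n$ be uniform on the other cubes. Using a grid of mesh $cr/\log n$, we find $O(v^{-1}(\log n)^d)$ translates of $(1-1/\log n)rA$ inside these cubes such that each translate of $rA$ in $K$ contains one of them. For every $A$, the power is thus at most
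\[
Cv^{-1}(\log n)^d\exp\bigl(-nv(1+\theta_n)(1-d/\log n)\bigr)\to0 .
\]

\item[3)] In case (O), the constant $b$ comes from a compactness argument, and we have no numerical bound for it. We also do not know whether Theorem \ref{main} holds for a full Euclidean ball in dimension $d\ge2$, or for a simplex in dimension $d\ge3$. The Fourier transform of the indicator of a ball has infinitely many zeros on each ray, so Lemma \ref{fourier} has no analogue in that case.
\end{enumerate}

\end{document}
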